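# Limits of Adaptive Group Splicing: Warm Starts and Golden-Section Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group splicing selects a best subset of groups by repeatedly exchanging selected and unselected groups. Zhang, Zhu, Zhu and Wang (2021) choose the model size either along a warm-started path or by golden-section search. They establish consistency of the first method when a group isometry constant is at most 0.188. We determine how far such guarantees can go when the exchange size is small relative to the sparsity, as it is in their recommended setting. For the warm-started method, the exact threshold is $1/2$. For golden-section search with the standard initialization, it lies between 0.118 and 0.120. In particular, the golden-section method can miss a fifth of the relevant groups, with probability tending to one, under all the conditions of the original paper. At isometry constant 0.156 this can happen for every exchange size.

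## 1 Introduction

Suppose that a response $y\in\mathbb R^n$ follows the group linear model
$$y=\sum_{j=1}^J X_{G_j}\beta^*_{G_j}+\varepsilon ,$$
where $G_1,\dots,G_J$ are disjoint groups of $K$ predictors each and $J\ge2$. Only the groups in an unknown set $A^*$ of size $s$ are relevant. Best subset of groups selection minimizes $L(\beta)=\|y-X\beta\|^2/(2n)$ over vectors with at most $T$ nonzero groups, with $T$ chosen from the data.

Building on Zhu et al. (2020), Zhang et al. (2021) proposed three algorithms for this task. GSplicing works at a fixed $T$ and exchanges at most $C_{\max}$ groups per step. SGSplicing runs it for $T=1,2,\dots$ with warm starts and then minimizes an information criterion. GGSplicing visits only the sizes requested by a golden-section search (Kiefer, 1953), a device also used by Wen et al. (2020).

Their theory covers the first two algorithms when a group isometry constant is at most 0.188. Its proof exchanges as many groups as are currently missed, so it does not cover the recommended choice $C_{\max}=2$. The third algorithm is offered as a heuristic, motivated by the observed unimodality of the criterion.

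The closest later guarantee is that of Zhu et al. (2024). It treats splicing for general losses with unrestricted exchanges and requires a restricted condition number of at most 1.49, which corresponds to an isometry constant of about 0.197. For a related single-exchange method without groups, Jain et al. (2011) allow the constant 0.499, provided all pairwise correlations are below 0.002. Without that proviso, their analysis and that of Axiotis and Sviridenko (2020) give $1/3$.

On the negative side, Liu and Barber (2020) and Axiotis and Sviridenko (2020) construct bad fixed points for thresholding and exchange methods. Their bounds involve the square of the condition number, as one of ours does. The value $1/2$ is also the threshold for spurious local minima in factored low-rank recovery; see McRae and Zhang (2026) and the references there. A bad fixed point, however, does not settle the behavior of an adaptive algorithm. A warm-started path may never reach it, and a size search may fail even when no bad fixed point of size $s$ exists.

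This paper makes three contributions.

- We prove that SGSplicing is consistent for every isometry constant below $1/2$ and every $C_{\max}\ge1$.
- We prove that $1/2$ cannot be improved when $C_{\max}=o(s)$. The construction controls the whole warm-started path from the empty model to size $s$.
- We show that, in the same regime, the threshold of GGSplicing lies between $(\sqrt5-2)/2=0.1180\ldots$ and $(\sqrt\varphi-1)/(\sqrt\varphi+1)=0.1197\ldots$, where $\varphi$ is the golden ratio. Hence the guarantee at 0.188 cannot be extended to GGSplicing. Increasing $C_{\max}$ does not repair this.

### 1.1 Organization

Section 2 specifies the algorithms. Section 3 states the results with proof sketches, and Section 4 lists what remains open. Complete proofs are in Appendix A.

### 1.2 Notations

Put $p=JK$ and $\Sigma=X^\top X/n$. Groups are orthonormalized, so the diagonal blocks of $\Sigma$ equal $I_K$. For $u\in\mathbb R^p$, we write $u_j$ for its part on $G_j$ and $u_A$ for its part on a set $A$ of groups. Vector norms are Euclidean and matrix norms are spectral. Let $\vartheta=\min_{j\in A^*}\|\beta^*_j\|^2$ and $\varphi=(1+\sqrt5)/2$.

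For a set $A$, let $\beta^A$ be the least-squares fit supported on $A$, and let $L(A)=L(\beta^A)$. The dual variable $d^A=X^\top(y-X\beta^A)/n$ vanishes on $A$. For every $h\in\mathbb R^p$,
$$2L(\beta^A+h)-2L(A)=h^\top\Sigma h-2\langle d^A,h\rangle. \tag{1}$$
As in Zhang et al. (2021), $\delta_T$ is the least $\delta$ such that every principal submatrix of $\Sigma$ on at most $2T$ groups has its spectrum in $[1-\delta,1+\delta]$.

## 2 Methodology

### 2.1 Group-splicing algorithm

A *splice of size $C$* removes from $A$ the $C$ groups with the smallest $\|\beta^A_j\|$ and adds the $C$ unselected groups with the largest $\|d^A_j\|$.

GSplicing starts from a set of size $T$. It tries $C=\min\{C_{\max},T,J-T\},\dots,1$ and accepts the first splice that lowers $L$ by more than a tolerance $\pi_T$. It repeats this until no splice is accepted. (The acceptance inequality is printed in reverse in Algorithm 1 of Zhang et al.; we follow their text and proofs.) The standard initial set, which we call the *marginal start*, consists of the $T$ groups with the largest $\|X_{G_j}^\top y\|$.

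### 2.2 Adaptive group-splicing algorithms

Both adaptive algorithms use the group information criterion
$$\mathrm{GIC}(A)=n\log L(A)+\lambda|A|,\qquad \lambda=K\log J\log\log n .$$

SGSplicing sets $\hat A_0=\emptyset$. For $T=1,\dots,T_{\max}$, it adds to $\hat A_{T-1}$ the group with the largest dual norm and runs GSplicing from there to obtain $\hat A_T$. It returns the $\hat A_T$ with the smallest GIC.

GGSplicing keeps a bracket $[T_-,T_+]$, initially $[1,T_{\max}]$, of width $w=T_+-T_-$. Its probes $T_1$ and $T_2$ are the integers nearest to $T_-+w/\varphi^2$ and $T_-+w/\varphi$. It runs GSplicing at both sizes from the marginal start. The next bracket is $[T_-,T_2]$ if $\mathrm{GIC}(\hat A_{T_1})\le\mathrm{GIC}(\hat A_{T_2})$, and $[T_1,T_+]$ otherwise. Once $w$ is at most a constant $w_0$, it tries every remaining size and returns the best.

The original Algorithm 3 writes 0.618 for $1/\varphi$, reuses one probe, and stops when the probes coincide. Our version removes these rounding effects. The counterexamples apply to both versions.

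## 3 Theoretical properties

We let $n\to\infty$ under the following conditions. For groups of equal size, they correspond to (C1) and (C4)–(C6) of Zhang et al. (2021).

- **(A1)** The errors are i.i.d. from a fixed centered sub-Gaussian law with variance $\sigma^2>0$.
- **(A2)** We have $s\le T_{\max}\le J$, $\;T_{\max}K\log p\log\log n=o(n\vartheta)$, $\;s\lambda=o(n)$ and $T_{\max}K\log p=o(n)$.
- **(A3)** Uniformly in $T$, $\;0\le\pi_T=O(TK\log p\log\log n/n)$.

For the lower bounds, a *fixed problem with constant $\delta$* is one in which $J,K,T_{\max},\Sigma,\beta^*$ do not depend on $n$, conditions (A1) and (A3) hold, and the entire spectrum of $\Sigma$ lies in $[1-\delta,1+\delta]$. Such a problem satisfies (A2). If $\delta\le0.188$, it satisfies all the conditions (C1)–(C7) of Zhang et al. Our examples exist for every $K$ and all sufficiently large $J$.

### 3.1 Selection along the warm-started path

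**Theorem 1.** *Assume (A1)–(A3) and $\delta_{T_{\max}}\le\delta$ for a constant $\delta<1/2$. With probability tending to one, the following hold for every $C_{\max}\ge1$. Every output of GSplicing with $s\le T\le T_{\max}$ contains $A^*$, whatever the initial set, and SGSplicing returns $A^*$.*

**Proof sketch.** When a splice of size one is rejected, no dual is much larger than $1+\delta$ times the smallest coefficient. The isometry condition then bounds the number of false groups by about $\delta^2/(1-\delta)^2$ times the number of missed groups. For $\delta<1/2$ and $T\ge s$, this forces the number of missed groups to be zero. ∎

Theorem 1 makes no use of the warm start. The next result shows that the warm start cannot improve the constant.

**Theorem 2.** *For each $\delta\in(1/2,1)$ there is $c>0$ with the following property. For every $s\ge1/c$ there is a fixed problem with constant $\delta$ and $s$ relevant groups such that, for every $C_{\max}\le cs$, the set $\hat A_s$ on the SGSplicing path misses at least $cs$ relevant groups with probability tending to one. The same holds for GSplicing with $T=s$ and the marginal start.*

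**Proof sketch.** A pair of columns with correlation $-1/2$ can block a splice even when the largest dual is almost $3/2$ times the smallest coefficient. Forward steps tend to destroy such a state, because they add the blocking column. We therefore supply a long sequence of pairs, which are used up one at a time. Each forward step slightly lowers the coefficients of the remaining pairs and of the false groups. The decrements form a harmonic series, so their total effect is of order one. By Hardy's inequality, their effect on the spectrum is arbitrarily small. ∎

Only $\hat A_s$ has the same size as $A^*$. Thus no rule for choosing a set from this path is consistent, whether it uses GIC, cross-validation or knowledge of $s$.

### 3.2 Selection by golden-section search

**Theorem 3.** *Assume (A1)–(A3) and $\delta_{T_{\max}}\le\delta$ for a constant $\delta<(\sqrt5-2)/2$. If $w_0$ is sufficiently large in terms of $\delta$, then GGSplicing returns $A^*$ with probability tending to one. This holds for every $C_{\max}\ge1$ and for arbitrary initial sets at the probes.*

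**Proof sketch.** Call $s-T$ the deficit of a model of size $T$. Lemma 1 shows that an output with deficit $k>0$ fits better than any output whose deficit exceeds about $\frac{1+2\delta}{1-2\delta}k$. When both probes lie below $s$, their deficits have ratio at least $\varphi$, up to rounding. The inequality $\frac{1+2\delta}{1-2\delta}<\varphi$ is the stated condition. ∎

**Theorem 4.** *Let $\delta\in(0,1)$.*

*(i) Suppose $\big(\frac{1+\delta}{1-\delta}\big)^2>\varphi$, that is, $\delta>0.1197\ldots$. There is $c>0$ with the following property. For all sufficiently large $T_{\max}$ and all $s\in[(1-c)T_{\max},T_{\max}]$, there is a fixed problem with constant $\delta$ and $s$ relevant groups such that, for every $C_{\max}\le cs$, GGSplicing returns at most $4s/5$ groups with probability tending to one.*

*(ii) Suppose $\frac{1+\delta}{(1-\delta)^2}>\varphi$, that is, $\delta>0.1550\ldots$. Then the conclusion of (i) holds for every $C_{\max}$.*

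**Proof sketch.** At the larger of two probes, correlated pairs block every splice. The smaller probe starts without some members of a negatively correlated block. This lowers the coefficients of the other members, which move to the front of the removal order and release the blockage. The run at the smaller size then reaches a smaller loss, and the search discards $s$. ∎

For a concrete case of (ii), take $\delta=0.18$ and $s=T_{\max}=100$. If the first comparison keeps $s$, the second compares sizes 62 and 77. Up to arbitrarily small perturbations, the limiting value of $2L-\sigma^2$ is
$$\text{at most }38\cdot0.82=31.16\ \text{ at size }62,\qquad 23\cdot1.18/0.82\approx33.10\ \text{ at size }77 .$$
Since the larger model fits worse, any penalty that increases with size gives the same failure. By Theorem 1, SGSplicing is consistent on this problem.

## 4 Conclusion

For $C_{\max}=o(s)$, the constant 0.188 can be raised to any value below $1/2$ for SGSplicing, and to no value above $1/2$. For GGSplicing it must be lowered to about 0.119. These are worst-case statements about particular algorithms. They do not conflict with the simulations of Zhang et al. (2021), who claim no theorem for GGSplicing.

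We have not closed the gap of less than 0.002 between Theorems 3 and 4(i). Theorem 2 does not cover exchange sizes above $cs$. Theorem 4 concerns the marginal start and does not cover implementations that pass warm starts between probes.

## Appendix A. Technical proofs

### A.1 Auxiliary lemmas

Put $\xi=X^\top\varepsilon/n$. Call a nonempty set $A$ *stable* if its splice of size one is rejected. Every output of GSplicing that misses a relevant group is stable.

**Lemma 1.** *Let $\delta<\bar\delta<1/2$. There is $\eta>0$, depending only on $\delta$ and $\bar\delta$, such that the following holds. Suppose that $\delta_{T_{\max}}\le\delta$, that $\pi_T\le\eta\vartheta$ for $T\le T_{\max}$, and that $\|\xi_W\|\le\eta\sqrt\vartheta$ whenever $|W|\le2T_{\max}$. Let $A\not\supseteq A^*$ be stable, with $|A|,s\le T_{\max}$. Put $k=s-|A|$ and $b=\min_{j\in A}\|\beta^A_j\|$. Then:*

*(i) $k\ge1$, $\;b^2\ge\vartheta/9$, and $|A\setminus A^*|\le\bar\delta^2k/(1-2\bar\delta)$.*

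*(ii) Every $B$ with $|A\cup A^*\cup B|\le2T_{\max}$ satisfies*
$$L(B)-L(A)\ge\frac{(1-\bar\delta)b^2}{2}\Big(s-|B|-\frac{1+2\bar\delta}{1-2\bar\delta}\,k\Big).$$

**Proof.** Write $d=d^A$, $e=\beta^*-\beta^A$, $M=A^*\setminus A$ and $m=|M|\ge1$. Let $W=A\cup A^*\cup B$, taking $B=\emptyset$ for part (i). We have $d=\Sigma e+\xi$ and $\|e\|^2\ge m\vartheta$. For $\eta\le\bar\delta-\delta$, it follows that
$$\|(d-e)_W\|\le\bar\delta\|e\|. \tag{2}$$
Restricting to $A\cup A^*$ gives $\|d_M\|\ge(1-\bar\delta)\|e\|$. Hence $D=\max_j\|d_j\|$ satisfies $D^2\ge\vartheta/4$.

Suppose the splice of size one removes $i$ and adds $j$. Apply (1) with $h_i=-\beta_i^A$, $h_j=d_j/(1+\delta)$ and all other parts zero. The change in $2L$ is at most $(1+\delta)b^2-D^2/(1+\delta)$. Stability therefore gives
$$D^2\le(1+\delta)^2b^2+3\eta\vartheta\le(1+\delta)^2b^2+12\eta D^2 .$$
For small $\eta$ we obtain $D\le(1+\bar\delta)b$, and so $b^2\ge\vartheta/9$.

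By (2), the terms $\|d_j-e_j\|^2-\bar\delta^2\|e_j\|^2$ have nonpositive sum over $W$. They are bounded as follows.

- On $A\cap A^*$, they are nonnegative, since $d_j=0$.
- On each of the $m-k$ groups of $A\setminus A^*$, they are at least $(1-\bar\delta^2)b^2$.
- On $M$, minimizing over $e_j$ gives the lower bound $-\bar\delta^2D^2/(1-\bar\delta^2)$.
- On $N=W\setminus(A\cup A^*)$, they equal $\|d_j\|^2$.

With $v=\|d_N\|^2/((1+\bar\delta)b)^2$, these bounds give
$$(1-\bar\delta)^2(m-k)+(1-\bar\delta^2)v\le\bar\delta^2m .$$
Since $1-\bar\delta^2\ge1-2\bar\delta$, we conclude that
$$m+v\le\frac{(1-\bar\delta)^2}{1-2\bar\delta}\,k. \tag{3}$$
This proves (i).

For (ii), use (1) with $h=\beta^B-\beta^A$ and $h^\top\Sigma h\ge(1-\bar\delta)\|h\|^2$. Minimizing over $h_B$ gives
$$2L(B)-2L(A)\ge(1-\bar\delta)b^2|A\setminus B|-\frac{\|d_{B\setminus A}\|^2}{1-\bar\delta}.$$
Put $u=\|d_{B\setminus A}\|^2/((1+\bar\delta)b)^2$. Then $u\le m+v$ and $u\le|B\setminus A|$. The latter implies $|A\setminus B|\ge u+|A|-|B|$. The right side of the last display is therefore at least
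$$(1-\bar\delta)b^2\Big(s-k-|B|-\frac{4\bar\delta}{(1-\bar\delta)^2}\,u\Big).$$
Now apply (3). ∎

**Lemma 2.** *Assume (A1)–(A3) and $\delta_{T_{\max}}\le1/2$. There is a sequence $\eta_n\to0$ such that, with probability tending to one:*

*(i) The bounds on $\pi_T$ and $\xi$ in Lemma 1 hold with $\eta=\eta_n$, and $\sigma^2/4\le L(A^*)\le\sigma^2$.*

*(ii) Every $B\supseteq A^*$ with $|B|\le T_{\max}$ satisfies $0\le n\log\{L(A^*)/L(B)\}\le\eta_n\lambda(|B|-s)$.*

*(iii) $A^*$ is the unique minimizer of GIC among sets of size at most $T_{\max}$.*

**Proof.** We use the following consequence of Hsu et al. (2012, Theorem 2.1). If $Q$ has $K$ rows and $\|Q\|\le1$, then for all $x>0$,
$$P\big(\|Q\varepsilon\|^2>c_0(K+x)\big)\le e^{-x},$$
where $c_0$ depends only on the error law.

Both $\sqrt n\,\xi_j$ and $\sqrt n\,d_j^{A^*}$ have the form $Q\varepsilon$. For any $a_n\to\infty$, a union bound gives, with probability tending to one,
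$$\max_j\max\{\|\xi_j\|^2,\|d^{A^*}_j\|^2\}\le\zeta^2:=c_0(K+a_n\log J)/n .$$
If $a_n$ grows slowly enough, (A2) implies $n\zeta^2=o(\lambda)$ and $T_{\max}\zeta^2=o(\min\{1,\vartheta\})$. Moreover, $0\le\|\varepsilon\|^2/n-2L(A^*)\le2s\zeta^2$. Together with (A3) and the law of large numbers, this proves (i).

For $B\supseteq A^*$, equation (1) gives $0\le L(A^*)-L(B)\le(|B|-s)\zeta^2=o(1)$. This proves (ii), and also (iii) for supersets of $A^*$.

Finally, suppose $B$ misses $m\ge1$ relevant groups, and put $e=\beta^*-\beta^B$. For large $n$,
$$2L(B)-2L(A^*)\ge e^\top\Sigma e+2\langle\xi,e\rangle\ge(1/2-2\eta_n)\|e\|^2\ge m\vartheta/4 .$$
Hence
$$\mathrm{GIC}(B)-\mathrm{GIC}(A^*)\ge n\log\{1+m\vartheta/(8\sigma^2)\}-m\lambda .$$
This is positive for large $n$, uniformly in $m\le s$, because $s\lambda=o(n)$ and $\lambda=o(n\vartheta)$. ∎

**Templates.** We construct the examples without noise and with $K=1$. A *template* consists of linearly independent unit vectors $x_j$, coefficients $\beta_j^*$, and the response $y=\sum_j\beta_j^*x_j$. Duals are inner products with the residual. We write $\ell(A)$ for the squared norm of the residual, which plays the role of $2L(A)$.

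A template with Gram matrix $\Gamma$ yields a fixed problem. Take $\Sigma=\Gamma\otimes I_K$, which is possible for $n\ge p$, and put $\beta_j^*$ in the first coordinate of group $j$. Then $\xi\to0$ in probability and $\pi_T\to0$. All coefficient norms, dual norms and differences $2L(A)-2L(B)$ converge to their template values.

Our claims about runs will follow from finitely many strict inequalities between these quantities, however any remaining ties are broken. They therefore hold in the fixed problem with probability tending to one.

We may append two kinds of columns, each orthogonal to all other columns.

- A *null* has true coefficient zero. Its fitted coefficient and its dual are always zero.
- *Pads* have distinct positive coefficients that exceed the norm of the previous response and all previous fitted coefficients in absolute value.

Dropping a pad costs more than all the non-pad columns together can gain. Thus SGSplicing first collects the pads in decreasing order. No accepted splice drops a pad from a set containing all of them.

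**Lemma 3.** *Let $0$ index the largest pad of a template, and let $0\in A_1\subseteq A_2$. By changing the columns arbitrarily little and increasing $\beta_0^*$, one can make $A_1$ and $A_2$ the marginal starts of their sizes. All strict comparisons of coefficients, duals and losses for sets containing $0$ are preserved. SGSplicing selects $0$ first, and no accepted splice removes it.*

**Proof.** For $j\ne0$, replace $x_j$ by $(1-\theta_j^2)^{1/2}x_j+\theta_jx_0$. Here $\theta_j=2\theta$ on $A_1$, $\theta_j=\theta$ on $A_2\setminus A_1$, and $\theta_j=0$ elsewhere.

For sets containing $0$, the losses, the duals and the other coefficients do not depend on $\beta_0^*$. They tend to their old values as $\theta\to0$. Fix a small $\theta>0$ and let $\beta_0^*=\Lambda\to\infty$. Then $\langle x_0,y\rangle=\Lambda+O(1)$ and $\langle x_j,y\rangle=\theta_j\Lambda+O(1)$. The fitted coefficient of $0$ is $\Lambda+O(1)$, and every set without $0$ has loss of order $\Lambda^2$. ∎

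### A.2 Proof of Theorem 1

Fix $\bar\delta\in(\delta,1/2)$ and work on the event of Lemma 2. By Lemma 1(i), a stable set that misses a relevant group has size less than $s$. So every output of size at least $s$ contains $A^*$, and $\hat A_s=A^*$. Lemma 2(iii) shows that GIC selects this set. ∎

### A.3 Proof of Theorem 2

We may assume $\delta\le0.55$. Fix $\delta'\in(1/2,\delta)$, so that $(1-\delta'^2)/\delta'<3/2$. Choose an integer $m_0\ge100$ and $\eta\in(0,0.01)$ such that, with $\gamma=\sqrt{1+1/m_0}\,/\delta'$,
$$d_0:=(1-\delta'^2)\gamma<\tfrac32(1-3\eta).$$
Put $\tau=\min\{\eta/2000,(\delta-\delta')/60\}$. These constants depend only on $\delta$. Given an integer $g\ge1$, set $m=m_0g$. We build a template that works for all $C_{\max}\le g$.

**Step 1: the columns.** The core is a vector analogue of the two-block example in McRae and Zhang (2026, Example 2). Take an orthonormal family $M$ of $m$ relevant columns, each with coefficient $\gamma$. Take an orthonormal family $Z=\{z_1,\dots,z_{m+g}\}$ of irrelevant columns. Let every inner product between the two families equal
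$$\rho=\delta'/\sqrt{m(m+g)} .$$
Their Gram matrix has eigenvalues $1$ and $1\pm\delta'$. Since $\gamma m\rho=1$, the response of the core is
$$y_0=\gamma\sum_{j\in M}x_j=\sum_i z_i+r,$$
where $r$ is orthogonal to $Z$ and $\langle x_j,r\rangle=d_0$ for $j\in M$. Choose $6>\omega_1>\dots>\omega_{m+g}>5$ and put $\psi=\sum_i\omega_iz_i$. Then $\|\psi\|^2\le37m$.

Let $u_1,v_1,u_2,v_2,\dots$ be orthonormal vectors orthogonal to the core, and let $\tau_j=\tau/(m+j)$. Define relevant columns $U_j$ and $V_j$ by
$$x_{U_j}=u_j,\qquad x_{V_j}=-\tfrac12u_j+\nu_jv_j+\tau_j\Big(\psi+\sum_{i<j}u_i\Big).$$
Here $\nu_j>0$ makes the norm one, so $0.74\le3/4-37\tau^2\le\nu_j^2\le3/4$. Put
$$a_j=1-\eta+\frac{\eta}{2j},\qquad D_j=\frac32\Big(1-2\eta-\frac\eta{2j}\Big).$$
The sequence $a_j$ is strictly decreasing, $D_j$ is strictly increasing, and $D_j>d_0$. The true coefficients are given by
$$\beta^*_{V_j}=D_j/\nu_j^2\in[1.94,2.03],\qquad S_t=\sum_{j\le t}\tau_j\beta^*_{V_j},\qquad \beta^*_{U_j}=a_j+\tfrac12\beta^*_{V_j}+S_j .$$

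Keep the pairs $j\le N$, where $N$ is the first index with $S_N\ge0.9$. This index exists because the harmonic series diverges. We have $S_N\le0.91$ and
$$m\le N\le(m+1)e^{1/\tau}. \tag{4}$$

**Step 2: the spectrum.** Let $\Gamma$ be the Gram matrix. Let $\Gamma^0$ be the one obtained by setting $\tau=0$ with the same $N$. It is block diagonal, with one block for the core and one for each pair, and its spectrum lies in $[1-\delta',1+\delta']$.

The two matrices of columns differ by three terms.

- The term with entries $\tau_j\mathbf 1\{i<j\}$ has norm at most $2\tau$. This follows from Hardy's inequality, which states that the matrix $(j^{-1}\mathbf 1\{i\le j\})_{i,j}$ has norm at most 2 (Hardy et al., 1952, Theorem 326).
- The rank-one term has norm $\|\psi\|(\sum_j\tau_j^2)^{1/2}\le7\tau$.
- The changes in the $\nu_j$ contribute at most $\tau$.

Consequently $\|\Gamma-\Gamma^0\|\le30\tau$, and the spectrum of $\Gamma$ lies in $(1-\delta,1+\delta)$.

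**Step 3: the fits.** Write $U=\{U_1,\dots,U_N\}$. For $t\le N$, let $B_t=Z\cup U\cup\{V_j:j>t\}$. Expanding the columns $V_1,\dots,V_t$ gives
$$
\begin{aligned}
y={}&\sum_i(1+S_t\omega_i)z_i+\sum_{i\le t}(a_i+S_t)u_i+\sum_{j>t}\big(\beta^*_{U_j}u_j+\beta^*_{V_j}x_{V_j}\big)\\
&+\Big[r+\sum_{j\le t}\frac{D_j}{\nu_j}v_j\Big].
\end{aligned}\tag{5}
$$
The term in square brackets is orthogonal to the columns of $B_t$. So (5) displays the fit and the residual of $B_t$. The duals are $D_j$ on $V_j$ for $j\le t$, and $d_0$ on $M$.

**Step 4: the path reaches $B_N$.** The columns in the list $z_1,\dots,z_{m+g},U_1,\dots,U_N$ are orthonormal. By (5) with $t=N$, their inner products with $y$ strictly decrease along the list. These inner products lie in $(5.5,6.46)$ on $Z$. On $U_i$ they equal $\alpha_i=a_i+S_N\in[1.89,1.91]$.

At any set containing no $V$ column, the dual of $V_j$ is
$$D_j-\tfrac12\alpha_j\mathbf 1\{U_j\text{ unselected}\}+\tau_j\Big(\langle\psi,r'\rangle+\sum_{i<j,\ U_i\text{ unselected}}\alpha_i\Big).$$
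Here $r'$ is the residual of $y_0+S_N\psi$ on the selected core columns, so $\|r'\|\le9\sqrt m$. The last term is at most $55\tau$ in absolute value. Hence this dual is at most 1.51 in absolute value.

Consider a proper initial segment of the list. The dual of a column in $M$ is $d_0+\rho\sum\langle z_i,y\rangle$, where the sum is over the unselected $z_i$. It is always below 5.1. It is below 1.6 if fewer than $g$ members of $Z$ are unselected. So the forward step takes the next column of the list.

If at least $g$ columns of the list remain, the same bounds show that the $g$ largest duals belong to the next $g$ columns. A splice then replaces orthonormal columns by ones with smaller inner products with $y$. This raises $\ell$.

If fewer than $g$ remain, a splice removes only $U$ columns, because $N\ge2g$. Removing $U_i$ costs $\alpha_i^2>3.5$. We add the new columns in the following order.

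- Each new $U$ column gains less than any removed column costs.
- After projecting out $Z$, the Gram matrix of $M$ has smallest eigenvalue $1-\delta'^2$. The new $M$ columns therefore gain at most $d_0^2/(1-\delta'^2)<3.3$ per column on average.
- The direction $v_j$ occurs only in $V_j$. By (1), the new $V$ columns gain at most $1.51^2/0.74<3.3$ per column on average.

Again the splice raises $\ell$. Thus the path follows the list until it reaches $B_N$.

**Step 5: the path goes from $B_N$ to $B_g$.** Let $g\le t\le N$. In (5), the coefficients of $U_1,\dots,U_t$ are below $1+S_t$. All other coefficients exceed $1+S_t$; for the selected $V_j$, this holds because $1+S_t\le1.91<1.94$. A splice of size $C\le g$ therefore exchanges $U_i$ with $V_i$ for $t-C<i\le t$.

Suppose this splice does not raise $\ell$, and let $h$ be the change in the fit. By (1),
$$0.45\|h\|^2\le2\langle d,h\rangle\le3\sqrt C\,\|h\|,$$
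so $\|h\|^2\le45C$.

Now evaluate $h^\top\Gamma^0h-2\langle d,h\rangle$ block by block. An exchanged pair has $h_{U_i}=-\alpha$ with $\alpha=a_i+S_t$. Minimizing over $h_{V_i}$ shows that it contributes at least
$$\alpha^2-(D_i-\alpha/2)^2=(3\alpha/2-D_i)(\alpha/2+D_i)\ge\eta .$$
Every other block contributes a nonnegative amount, since $d_jh_j=0$ there. The change in $\ell$ is thus at least $C\eta-30\tau\cdot45C>0$, a contradiction.

No splice is accepted at $B_t$. For $t>g$, the forward step adds $V_t$ and gives $B_{t-1}$. Hence the path reaches $B_g$.

**Step 6: conclusion.** The set $B_g$ has $m+2N$ elements, which is the number of relevant columns. It misses $m+g$ of them. By (4), there is $c>0$, depending only on $\delta$, such that $m+2N+1\le g/c$ for every $g$.

Given $s\ge1/c$, take $g=\lfloor cs\rfloor$. Append $s-m-2N\ge1$ pads and any number of nulls. Apply Lemma 3 with $A_1=A_2$ equal to $B_g$ together with the pads. Both algorithms then produce this set at size $s$. It misses $m+g\ge cs$ relevant groups. ∎

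### A.4 Proof of Theorem 3

Choose $\bar\delta>\delta$ and $r$ such that
$$\bar r:=\frac{1+2\bar\delta}{1-2\bar\delta}<r<\varphi .$$
Take $w_0$ so large that every bracket of width $w>w_0$ satisfies
$$T_2-T_1\ge w/5,\qquad T_+-T_1\ge r(T_+-T_2).$$
Work on the event of Lemma 2. We show that if a bracket contains $s$, then so does the next one. This is immediate if $T_1\le s\le T_2$.

Suppose $s<T_1$. Both outputs contain $A^*$ by Lemma 1(i). Lemma 2(ii) gives
$$\mathrm{GIC}(\hat A_{T_2})-\mathrm{GIC}(\hat A_{T_1})\ge\lambda(T_2-T_1)-\eta_n\lambda(T_2-s)\ge\lambda w(1/5-\eta_n)>0 .$$
The next bracket is $[T_-,T_2]$, which contains $s$.

Suppose $T_2<s$. Put $A=\hat A_{T_2}$, $B=\hat A_{T_1}$, $k=s-T_2$ and $k'=s-T_1$. Since $s\le T_+$, we have $k'\ge rk$. Both sets are stable, so by Lemma 1(i) each contains at most $s/50$ irrelevant groups. Hence $|A\cup A^*\cup B|\le2T_{\max}$. Applying Lemma 1(ii) to $B$ and to $A^*$ gives
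$$L(B)-L(A)\ge\tfrac14(1-\bar r/r)k'b^2,\qquad L(A)\le\sigma^2+k'b^2 .$$
Since $b^2\ge\vartheta/9$, there is a constant $c_1>0$ such that
$$n\log\{L(B)/L(A)\}\ge c_1n\min\{1,k'\vartheta\}.$$
By (A2), the right side exceeds $k'\lambda$ for large $n$, uniformly in $k'\le s$. Thus $\mathrm{GIC}(B)>\mathrm{GIC}(A)$. The next bracket is $[T_1,T_+]$, which contains $s$.

The final scan therefore includes size $s$, where the output is $A^*$. Lemma 2(iii) completes the proof. ∎

### A.5 Proof of Theorem 4

The hypotheses are strict, so we may decrease $\delta$ slightly to leave room for Lemma 3. Put $\mu=1-\delta$ and $\kappa=(1+\delta)/\mu$.

**Step 1: the probes.** If the first comparison keeps the lower bracket, the output has at most $T_{\max}/\varphi+O(1)\le4s/5$ groups. Otherwise the second comparison uses the probes
$$T'=(1-\varphi^{-2})T_{\max}+O(1),\qquad T''=(1-\varphi^{-3})T_{\max}+O(1).$$
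For small $c$ and large $T_{\max}$, we have $T''\le4s/5$. It suffices to arrange that $\ell(\hat A_{T'})<\ell(\hat A_{T''})$, because the next bracket then ends at $T''$.

Put $k'=s-T'$ and $k=s-T''$. Let $g=\lfloor cs\rfloor$ in case (i), and $g=k$ in case (ii). The ratio $k'/k$ tends to $\varphi$ as $c\to0$ and $T_{\max}\to\infty$. Also $2\varphi^{-3}+\varphi^{-2}<0.86$. By the hypothesis on $\delta$, we may therefore assume
$$k'\mu<g\kappa+(k-g)\mu\kappa^2,\qquad k+g+k'<s. \tag{6}$$

With 0.618 in place of $1/\varphi$, the limiting ratio is $1/0.618<1.6182$. Then (6) still holds for $\delta\ge0.120$ in case (i) and for $\delta\ge0.156$ in case (ii). So the argument also covers the original Algorithm 3.

**Step 2: the columns.** An *$(N,\gamma)$-block*, with $N\ge2$, consists of $N$ unit columns with true coefficient $\gamma$ and pairwise inner product $-\rho$, where $\rho=\delta/(N-1)$. Its eigenvalues are $1-\delta$ and $1+\rho\le1+\delta$.

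If $t$ columns of the block are unselected, the normal equations give
$$\text{fitted coefficient}=\frac{\gamma\mu}{\mu+\rho t},\qquad \text{dual}=\frac{(1+\rho)\gamma\mu}{\mu+\rho t} \tag{7}$$
on its selected and unselected columns, respectively. These values are at least $\gamma\mu$, and they are strictly below $\gamma$ if $t\ge1$. The block contributes $t\gamma$ times its dual to $\ell$.

Take the following mutually orthogonal parts:

- a $(k',1)$-block $R$;
- $g$ pairs $\{U_i,V_i\}$, each a $(2,1/\mu)$-block;
- a $(k-g,\kappa)$-block $M$, which is absent in case (ii);
- $s-k-g-k'$ pads, and any number of nulls.

Let $B$ be the set of relevant columns outside $R$. Let $A$ be the set of relevant columns outside $M\cup\{V_1,\dots,V_g\}$. Then $|B|=T'$ and $|A|=T''$. By (6) and (7),
$$\ell(B)=k'\mu<g\kappa+(k-g)\mu\kappa^2=\ell(A). \tag{8}$$

**Step 3: the run at size $T'$.** Let $\mathcal C$ be the class of sets of size $T'$ that contain all pads and some, but not all, of $R$. At such a set, (7) gives the following values for the coefficients of selected columns and the duals of unselected columns. They are at least 1 on $B$, lie in $(0,1)$ on $R$, and are zero on the nulls.

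Let $q\ge1$ be the number of selected columns outside $B$. This is also the number of unselected columns of $B$. There are three kinds of splice.

- A splice of size less than $q$ adds only columns of $B$ and leaves a member of $R$ selected. The new set is in $\mathcal C$.
- A splice of size $q$ produces $B$.
- A splice of size greater than $q$ removes every selected member of $R$ and adds at least one other member. If it is accepted, it retains the pads, so the new set is in $\mathcal C$.

Moreover, the splice of size one strictly lowers $\ell$. Its removal costs at most the squared coefficient, which is less than 1. Its addition takes place in a different block and gains at least the squared dual, which is at least 1.

A run that starts in $\mathcal C$ therefore cannot stop in $\mathcal C$, and it can leave only through $B$. Its final loss is at most $\ell(B)$, whatever $C_{\max}$ is.

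**Step 4: the run at size $T''$.** At $A$, the coefficients on $R$ and on the $U_i$ equal 1. The duals on $M$ and on the $V_i$ equal $1+\delta$. We break these ties. For a small $\eta>0$, choose
$$1-\eta<a_1<\dots<a_g<1,\qquad(1+\delta)(1-\eta)>D_1>\dots>D_g>(1+\delta)(1-2\eta).$$
Reset $\beta^*_{V_i}=D_i/(1-\delta^2)$ and $\beta^*_{U_i}=a_i+\delta\beta^*_{V_i}$. Multiply the true coefficients on $M$ by $1-2\eta$. These changes vanish as $\eta\to0$, so (8) and the strict comparisons of Step 3 persist.

At $A$, the column $U_i$ now has coefficient $a_i$ and $V_i$ has dual $D_i$. The duals on $M$ are $(1+\delta)(1-2\eta)$. A splice of size $C\le g$ thus exchanges $U_i$ with $V_i$ for $i\le C$. Each exchange raises $\ell$ by
$$a_i^2-(D_i-\delta a_i)^2=\big((1+\delta)a_i-D_i\big)\big(\mu a_i+D_i\big)>0 .$$
This covers every permitted size in case (i). In case (ii), a larger splice makes all these exchanges, removes further columns, and otherwise adds only nulls. It also raises $\ell$. So a run that starts at $A$ stops there.

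**Step 5: the initial sets.** Apply Lemma 3 with $A_2=A$ and with $A_1$ obtained from $A$ by deleting $k'-k$ members of $R$. Then $A_1\in\mathcal C$, and $A_1,A_2$ are the marginal starts at $T',T''$. Steps 3 and 4 give
$$\ell(\hat A_{T'})\le\ell(B)<\ell(A)=\ell(\hat A_{T''}),$$
as required. ∎

## References

Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Jain, P., Tewari, A. and Dhillon, I. S. (2011). Orthogonal matching pursuit with replacement. arXiv:1106.2774.

Kiefer, J. (1953). Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society* 4, 502–506.

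Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference* 9, 899–933.

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Wen, C., Zhang, A., Quan, S. and Wang, X. (2020). BeSS: an R package for best subset selection in linear, logistic and Cox proportional hazards models. *Journal of Statistical Software* 94(4).

Zhang, Y., Zhu, J., Zhu, J. and Wang, X. (2021). A splicing approach to best subset of groups selection. arXiv:2104.12576.

Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proceedings of the National Academy of Sciences* 117, 33117–33123.

Zhu, J., Zhu, J., Wang, Z., Tang, B., Lin, H. and Wang, X. (2024). Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.
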